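# A Short Proof of Sharp Convergence Rates for Semi-discrete Entropic Optimal Transport with Positive Hölder Densities on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic entropic optimal transport from a positive $\alpha$-Hölder density on a compact convex set, $0<\alpha\le 1$, to a finitely supported measure. Delalande proved that the derivative of the dual potential with respect to the regularization parameter $\varepsilon$ is $O(\min(\varepsilon^{\alpha'},1))$ for every $\alpha'\in(0,\alpha)$. We give a short, elementary proof that also reaches the optimal exponent $\alpha'=\alpha$. It replaces the analysis of facets and corners of Laguerre cells by a one-sided inequality for a convex function on a segment, and it does not use the Prékopa–Leindler inequality. Under the same assumptions, we deduce the second-order expansion of the transport cost with remainder $O(\varepsilon^{2+\alpha})$.

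## 1 Introduction

Given probability measures $\rho,\mu$ on compact sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ and a parameter $\varepsilon\ge0$, entropic optimal transport is the following problem over their couplings:

$$
\min_{\gamma\in\Pi(\rho,\mu)}\int\|x-y\|^2\,\mathrm d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,|\,\rho\otimes\mu).\tag{$\mathrm P_\varepsilon$}
$$

At $\varepsilon=0$ its value is the squared Wasserstein distance $\mathrm W_2^2(\rho,\mu)$. A positive $\varepsilon$ brings faster algorithms (Cuturi, 2013) and better sample complexity (Genevay et al., 2019), at the price of a bias. To measure this bias, let $\mathrm W_{2,\varepsilon}^2(\rho,\mu)$ be the integral of $\|x-y\|^2$ against the minimizer.

The convergence $\mathrm W_{2,\varepsilon}\to\mathrm W_2$ holds in wide generality (Mikami, 2004; Léonard, 2012), but its speed depends on the measures. For two regular densities, expansions are known up to second order (Conforti and Tamanini, 2021). For two discrete measures, the error is exponentially small (Cominetti and San Martín, 1994; Weed, 2018).

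In the semi-discrete case, $\rho$ has a density and $\mu$ has finite support. There, Altschuler, Niles-Weed and Stromme (2022) identified an error of order $\varepsilon^2$ and showed that the dual potentials satisfy $\psi^\varepsilon-\psi^0=o(\varepsilon)$. The main theorem of Delalande (2022, Theorem 2.1) quantifies the latter fact: for a positive $\alpha$-Hölder density on a compact convex set, $\|\dot\psi^\varepsilon\|_2\lesssim\min(\varepsilon^{\alpha'},1)$ for all $\alpha'\in(0,\alpha)$.

Delalande differentiates the optimality condition in $\varepsilon$ and estimates the two terms of the resulting ODE. The Hessian term is handled by the Prékopa–Leindler inequality and a change of source measure. For the second term, $\mathcal X$ is split into the inside of a Laguerre cell, its outside, strips along its facets and regions near its corners, and two width parameters are then tuned. The later treatments known to us keep this decomposition. Sadhu, Goldfeld and Kato (2024) use it to get $\|\psi^\varepsilon-\psi^0\|\lesssim\varepsilon^2\log^3(1/\varepsilon)$ for Lipschitz densities and small $\varepsilon$. Nenna, Omarov and Pass (2025) adapt it to other costs, and Genans et al. (2025) use it to analyze a stochastic algorithm.

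We keep Delalande's ODE and replace both estimates, using three observations.

1. The Hessian is a graph Laplacian. After summing the ODE over one side of a cut, only an *upper* bound on its right-hand side is needed.
2. The weight of a cut is bounded below by the fundamental theorem of calculus along segments.
3. Each coordinate of the right-hand side is at most the integral of an odd function of one convex function. Along a ray, convexity gives the Jacobian a favorable sign, and the remaining error is the Hölder variation of the radial density.

The proof of the main theorem never mentions the Laguerre cells or the unregularized problem. Corners, aligned target points and the boundary of $\mathcal X$ need no separate treatment. There is no width parameter to tune, and no loss in the exponent.

Section 2 states the results. Sections 3 to 5 contain the whole proof of the main theorem. Section 6 shows on one-dimensional examples that the exponents are optimal. The two consequences of the main theorem are derived in the Appendix.

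## 2 Convergence Bounds for Entropic Semi-discrete Transport

### 2.1 The semi-discrete problem

Let $\mathcal Y=\{y_1,\dots,y_N\}$ consist of $N\ge2$ distinct points (the case $N=1$ is trivial). Let $\mu=\sum_i\mu_i\delta_{y_i}$ be a probability measure with $\underline\mu:=\min_i\mu_i>0$. We work throughout under the hypotheses of Delalande (2022).

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex. The probability density $\rho$ satisfies, for some $\alpha\in(0,1]$ and all $x,x'\in\mathcal X$,*

$$
0<m_\rho\le\rho(x)\le M_\rho,\qquad|\rho(x)-\rho(x')|\le C_\rho\|x-x'\|^\alpha .
$$

For $\psi\in\mathbb R^N$ put $f_i(x)=\langle x|y_i\rangle-\psi_i$. Kantorovich's functional is, up to an additive constant,

$$
\mathcal K^\varepsilon(\psi)=\int\varepsilon\log\sum_ie^{f_i/\varepsilon}\,\mathrm d\rho\quad(\varepsilon>0),\qquad\mathcal K^0(\psi)=\int\max_if_i\,\mathrm d\rho .
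$$

We use the standard duality framework (Genevay et al., 2016; see also Sadhu et al., 2024, Section 2). For each $\varepsilon\ge0$, the convex problem

$$
\min_{\psi\in\mathbf 1^\perp}\ \mathcal K^\varepsilon(\psi)+\langle\psi|\mu\rangle,\qquad \mathbf 1^\perp=\Big\{\psi:\sum_i\psi_i=0\Big\},\tag{$\mathrm D_\varepsilon$}
$$

has a unique solution $\psi^\varepsilon$, the *potential*. For $\varepsilon>0$ it is characterized by the first-order condition

$$
\int p_i\,\mathrm d\rho=\mu_i\quad\text{for all }i,\qquad\text{where }p_i=\frac{e^{f_i/\varepsilon}}{\sum_je^{f_j/\varepsilon}}.\tag{1}
$$

We write $p_i^\varepsilon$ for $p_i$ at $\psi=\psi^\varepsilon$, and drop the superscript when $\varepsilon$ is fixed. The coupling $\sum_i(p_i^\varepsilon\rho)\otimes\delta_{y_i}$ solves $(\mathrm P_{2\varepsilon})$. At $\varepsilon=0$ and $\psi=\psi^0$, the Laguerre cell $L_i=\{x\in\mathcal X:f_i(x)=\max_jf_j(x)\}$ has mass $\mu_i$, and the optimal coupling sends it to $y_i$.

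**Notation.** We set $D=\operatorname{diam}\mathcal X$, $\delta=\min_{i\ne j}\|y_i-y_j\|$ and $\dot\psi^\varepsilon=\partial_\varepsilon\psi^\varepsilon$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $\mathcal X,\rho,\alpha,\mathcal Y,\mu$.

### 2.2 Non-asymptotic behavior of the potentials

**Theorem 2.1.** *Under Assumption 1, the map $\varepsilon\mapsto\psi^\varepsilon$ is $\mathcal C^1$ from $(0,\infty)$ to $\mathbf 1^\perp$, and for every $\varepsilon>0$,*

$$
\|\dot\psi^\varepsilon\|_2\lesssim\min(\varepsilon^\alpha,1).
$$

Since $\min(\varepsilon^\alpha,1)\le\min(\varepsilon^{\alpha'},1)$ for $0<\alpha'<\alpha$, this contains Delalande's theorem.

**Remark (Constants).** The proof gives

$$
\|\dot\psi^\varepsilon\|_2\le\frac{2N^{5/2}}{\underline\mu}\cdot\frac{C_0+\varepsilon}{\varepsilon}\cdot\min\Big(1,\ C_1\big(\varepsilon/\varepsilon_0\big)^{1+\alpha}\Big),\tag{2}
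$$

where, with $|\mathbb S^{d-1}|$ the area of the unit sphere and $|\mathbb S^0|=2$,

$$
C_0=2^d\frac{M_\rho}{m_\rho}D\operatorname{diam}\mathcal Y,\qquad
C_1=4|\mathbb S^{d-1}|D^d(dM_\rho+C_\rho D^\alpha),\qquad
\varepsilon_0=\frac{\underline\mu\,\delta}{2N(1+\log N)M_\rho D^{d-1}}.
$$

The rough constant in Remark 2.1 of Delalande (2022) contains a factor exponential in the size of the supports and depends on the angles formed by the $y_i$. Ours has neither feature, but it has a higher power of $1/\underline\mu$. We do not claim that it is always smaller.

**Corollary 2.2.** *Under Assumption 1, for $0\le\varepsilon'\le\varepsilon$,*

$$
\|\psi^\varepsilon-\psi^{\varepsilon'}\|_\infty\lesssim\min(\varepsilon^\alpha,1)\,(\varepsilon-\varepsilon').
$$

*In particular, $\|\psi^\varepsilon-\psi^0\|_\infty\lesssim\varepsilon^{1+\alpha}$. Moreover, for $\rho$-a.e. $x$, all $i$ and all $\varepsilon>0$,*

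$$
|p_i^\varepsilon(x)-\mathbb 1_{L_i}(x)|\lesssim e^{-c_x/\varepsilon},
$$

*where $c_x>0$ is the gap between the two largest of the numbers $\langle x|y_j\rangle-\psi_j^0$.*

### 2.3 Non-asymptotic expansion of the cost

The endpoint exponent carries over to the expansion of Altschuler et al. (2022), for which Delalande (2022, Theorem 2.3) obtained the remainder $\varepsilon^{2+\alpha'}$. Let $w_{ij}=\int_{L_i\cap L_j}\rho\,\mathrm d\mathcal H^{d-1}$.

**Theorem 2.3.** *Under Assumption 1, for every $\varepsilon>0$,*

$$
\Big|\mathrm W_{2,\varepsilon}^2(\rho,\mu)-\mathrm W_2^2(\rho,\mu)-\varepsilon^2\frac{\pi^2}{12}\sum_{i<j}\frac{w_{ij}}{\|y_i-y_j\|}\Big|\lesssim\varepsilon^{2+\alpha}.
$$

## 3 The Governing ODE

Like Delalande (2022), who follows Cominetti and San Martín (1994), we differentiate the condition (1). For $\varepsilon>0$ and $i\neq j$ set

$$
a_{ij}=\frac1\varepsilon\int p_ip_j\,\mathrm d\rho,\qquad b_i=\frac1\varepsilon\int\sum_{j\ne i}p_ip_j\log\frac{p_j}{p_i}\,\mathrm d\rho .
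$$

The map $(\varepsilon,\psi)\mapsto\nabla\mathcal K^\varepsilon(\psi)+\mu=\mu-\int p\,\mathrm d\rho$ is smooth from $(0,\infty)\times\mathbf 1^\perp$ to $\mathbf 1^\perp$. Differentiating $p_i$ gives

$$
(\nabla^2\mathcal K^\varepsilon\,v)_i=\sum_{j\ne i}a_{ij}(v_i-v_j),\qquad\partial_\varepsilon\nabla\mathcal K^\varepsilon=-b .
$$

Since $a_{ij}=a_{ji}>0$, the quadratic form $\sum_{i<j}a_{ij}(v_i-v_j)^2$ of the Hessian is positive definite on $\mathbf 1^\perp$. By the implicit function theorem, $\varepsilon\mapsto\psi^\varepsilon$ is $\mathcal C^1$ and

$$
\sum_{j\ne i}a_{ij}\big(\dot\psi_i^\varepsilon-\dot\psi_j^\varepsilon\big)=b_i\qquad\text{for all }i.\tag{3}
$$

Here and until the end of Section 5, the quantities $p,a,b$ are evaluated at $\psi^\varepsilon$. We need one estimate for each side of (3). They are proved in Sections 4 and 5.

**Proposition 3.1.** *For every $\varepsilon>0$ and every nonempty proper subset $S$ of $\{1,\dots,N\}$,*

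$$
a(S):=\sum_{i\in S,\ j\notin S}a_{ij}\ \ge\ \frac{\underline\mu}{2(C_0+\varepsilon)}.
$$

**Proposition 3.2.** *For every $\varepsilon>0$ and every $i$,*

$$
b_i\le\beta:=\frac1\varepsilon\min\Big(1,\ C_1(\varepsilon/\varepsilon_0)^{1+\alpha}\Big).
$$

*Proof of Theorem 2.1.* Let $v=\dot\psi^\varepsilon$, which we may assume is nonzero. Sort its coordinates. Let $g>0$ be the largest gap between consecutive values, and let $S$ be the set of indices above this gap. The coordinates sum to zero, so $\|v\|_\infty\le\max v-\min v\le Ng$.

Sum (3) over $i\in S$. The terms with $j\in S$ cancel in pairs, so

$$
g\,a(S)\le\sum_{i\in S,\ j\notin S}a_{ij}(v_i-v_j)=\sum_{i\in S}b_i\le N\beta .
$$

Hence $\|v\|_2\le N^{5/2}\beta/a(S)$, and Proposition 3.1 gives (2). To conclude, use the second entry of the minimum in (2) when $\varepsilon\le1$, and the first when $\varepsilon\ge1$. ∎

## 4 Strong Convexity of $\mathcal K^\varepsilon$ Across Cuts

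Kitagawa, Mérigot and Thibert (2019, Section 5) bound the cuts of the unregularized Hessian by means of an $L^1$ Poincaré inequality. We apply their idea at $\varepsilon>0$, where all functions are smooth, and include the classical segment proof of the Poincaré inequality.

*Proof of Proposition 3.1.* Let $q=\sum_{i\in S}p_i$. Then $\int q\,\mathrm d\rho=\mu(S):=\sum_{i\in S}\mu_i$ and $\int q(1-q)\,\mathrm d\rho=\varepsilon\,a(S)$. Moreover,

$$
\nabla q=\frac1\varepsilon\sum_{i\in S,\ j\notin S}p_ip_j\,(y_i-y_j),\qquad\text{so}\qquad\int\|\nabla q\|\,\mathrm d\rho\le\operatorname{diam}(\mathcal Y)\,a(S).
$$

Let $X,X'$ be independent with law $\rho$. For $t\in[0,1]$, the point $Z_t=(1-t)X+tX'$ lies in $\mathcal X$. Conditioning on the variable with the smaller coefficient shows that its density is at most $2^dM_\rho$, hence at most $2^d(M_\rho/m_\rho)\rho$. Therefore

$$
\mathbb E|q(X)-q(X')|\le D\int_0^1\mathbb E\|\nabla q(Z_t)\|\,\mathrm dt\le C_0\,a(S).
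$$

Since $0\le q\le1$, we obtain

$$
\begin{aligned}
\underline\mu/2\le\mu(S)(1-\mu(S))&=\mathbb E\big[q(X)(1-q(X'))\big]\\
&\le\mathbb E\big[q(X)(1-q(X))\big]+\mathbb E|q(X)-q(X')|\le(\varepsilon+C_0)\,a(S).\qquad∎
\end{aligned}
$$

## 5 Bounding $\partial_\varepsilon\nabla\mathcal K^\varepsilon$ From One Side

Let

$$
\kappa(t)=\frac{t\,e^t}{(1+e^t)^2}.
$$

This function is odd, and $0\le\kappa(t)\le te^{-t}\le1$ for $t\ge0$. The following lemma contains all the cancellation in the proof. It involves neither $\varepsilon$ nor $\mathcal Y$.

**Lemma 5.1.** *Let $U:\mathcal X\to\mathbb R$ be continuous and convex, with $\min U=-A<0$. Then*

$$
\int\kappa(U)\,\mathrm d\rho\le C_1A^{-1-\alpha}.
$$

*Proof.* Take polar coordinates around a minimizer $x_0$ of $U$. Fix a unit vector $\theta$. The set of $s\ge0$ with $x_0+s\theta\in\mathcal X$ is an interval $[0,\ell]$ with $\ell\le D$. On this interval put

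$$
u(s)=U(x_0+s\theta),\qquad w(s)=s^{d-1}\rho(x_0+s\theta).
$$

With $B=D^{d-1}(dM_\rho+C_\rho D^\alpha)$, we have $0\le w\le B$ and $|w(s)-w(s')|\le B\,(|s-s'|/D)^\alpha$.

For $t\ge-A$, the set $\{u\le t\}$ is an interval $[0,r(t)]$. The function $r$ is nondecreasing with values in $[0,D]$. It is concave because $u$ is convex, and in particular it is locally Lipschitz on $(-A,\infty)$.

The image of $w(s)\,\mathrm ds$ under $u$ has distribution function $\int_0^{r(t)}w$. It therefore consists of the density $n(t)=w(r(t))\,r'(t)$ on $(-A,\infty)$ and possibly an atom at $-A$, where $\kappa<0$. Set $n=0$ on $(-\infty,-A]$. Dropping the atom and using that $\kappa$ is odd,

$$
\int_0^\ell\kappa(u)\,w\,\mathrm ds\le\int_0^\infty\kappa(t)\big(n(t)-n(-t)\big)\,\mathrm dt.\tag{4}
$$

For $t>0$, the chord of $r$ over $[-A,t]$ has slope at most $D/A$. By concavity, for a.e. $t\in(0,A)$,

$$
0\le r'(t)\le D/A,\qquad r'(t)\le r'(-t),\qquad 0\le r(t)-r(-t)\le2tD/A .
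$$

It follows that

$$
n(t)-n(-t)\le\big(w(r(t))-w(r(-t))\big)\,r'(t)\le\frac{BD}{A}\Big(\frac{2t}A\Big)^\alpha .
$$

The final bound also holds for a.e. $t\ge A$, because there $n(-t)=0$ and $n(t)\le BD/A$. Since $\int_0^\infty te^{-t}(2t)^\alpha\,\mathrm dt=2^\alpha\Gamma(2+\alpha)\le4$, the right-hand side of (4) is at most $4BD\,A^{-1-\alpha}$. Integrating over $\theta$ proves the lemma. ∎

*Proof of Proposition 3.2.* Fix $i$. For $j\ne i$, the function $u_j=\log(p_j/p_i)=(f_j-f_i)/\varepsilon$ is affine. Hence

$$
U:=\log\frac{1-p_i}{p_i}=\log\sum_{j\ne i}e^{u_j}
$$

is convex. Using $p_j\le1-p_i$ inside the logarithm that defines $b_i$, we get

$$
\varepsilon\,b_i\le\int p_i(1-p_i)\log\frac{1-p_i}{p_i}\,\mathrm d\rho=\int\kappa(U)\,\mathrm d\rho\le1.\tag{5}
$$

This settles the case $\varepsilon\ge\varepsilon_0$, since $C_1\ge M_\rho D^d\ge1$. For $\varepsilon<\varepsilon_0$, by (5) and Lemma 5.1, it suffices to show that $A:=-\min_{\mathcal X}U$ is at least $\varepsilon_0/\varepsilon$.

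Hyperplane sections of $\mathcal X$ have area at most $D^{d-1}$, and $\|\nabla u_j\|\ge\delta/\varepsilon$. So the law of $u_j$ under $\rho$ has density at most $\varepsilon M_\rho D^{d-1}/\delta$. At each point of $\mathcal X$, an index $j\ne i$ maximizing $u_j$ satisfies $u_j\ge-A-\log N$ and $p_i\le\min(1,e^{-u_j})$. Summing over the possible $j$ and using (1),

$$
\underline\mu\le\int p_i\,\mathrm d\rho\le\frac{N\varepsilon M_\rho D^{d-1}}\delta\int_{-A-\log N}^\infty\min(1,e^{-t})\,\mathrm dt\le\frac{N\varepsilon M_\rho D^{d-1}}\delta\big(1+\log N+\max(A,0)\big).
$$

By the definition of $\varepsilon_0$, this gives $\max(A,0)\ge(1+\log N)(2\varepsilon_0/\varepsilon-1)\ge\varepsilon_0/\varepsilon$, as required. ∎

The proof of Theorem 2.1 is now complete.

## 6 One-dimensional Illustrations

Two-point targets already serve as test cases in Altschuler et al. (2022), and Delalande (2022) discusses the tightness of the cost expansion. We use such targets to check that our exponents are optimal for each $\alpha\in(0,1]$.

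Take $\mathcal X=[-1,1]$, $y_1=\frac12$ and $y_2=-\frac12$. Put $z^\varepsilon=\psi_1^\varepsilon-\psi_2^\varepsilon$. Condition (1) reads $F_\varepsilon(z^\varepsilon)=\mu_1$, where

$$
F_\varepsilon(z)=\int_{-1}^1\frac{\rho(x)\,\mathrm dx}{1+e^{(z-x)/\varepsilon}} .
$$

**Behavior of $\varepsilon\mapsto\psi^\varepsilon$.** Let $\rho(x)=\frac12+\frac14\operatorname{sgn}(x)|x|^\alpha$ and $\mu_1=\rho([0,1])>\frac12$, so that $z^0=0$. Since $|F_\varepsilon'|\le1$,

$$
|z^\varepsilon|\ge\mu_1-F_\varepsilon(0)=\int_0^1\frac{\rho(x)-\rho(-x)}{1+e^{x/\varepsilon}}\,\mathrm dx=\frac{\varepsilon^{1+\alpha}}2\int_0^{1/\varepsilon}\frac{t^\alpha\,\mathrm dt}{1+e^t}.
$$

Thus $\dot\psi^\varepsilon$ is not $o(\varepsilon^\alpha)$ as $\varepsilon\to0$. Bounding $x$ by $\pm1$ in the exponential gives $|z^\varepsilon+\varepsilon\log(\mu_1/\mu_2)|\le1$. Thus $\dot\psi^\varepsilon$ is not $o(1)$ as $\varepsilon\to\infty$.

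**Difference of costs.** Let $\rho(x)=c(1+|x|^\alpha)$, with $c$ a normalizing constant, and let $\mu_1=\mu_2=\frac12$. By symmetry $\psi^\varepsilon=0$, and $w_{12}=c$. As $\varepsilon\to0$, identity (6) below gives

$$
\mathrm W_{2,2\varepsilon}^2-\mathrm W_2^2=4\int_0^1\frac{x\rho(x)\,\mathrm dx}{1+e^{x/\varepsilon}}=(2\varepsilon)^2\frac{\pi^2}{12}\,c+4c\,\varepsilon^{2+\alpha}\int_0^\infty\frac{t^{1+\alpha}\,\mathrm dt}{1+e^t}+O(e^{-1/\varepsilon}).
$$

The remainder in Theorem 2.3 is therefore of exact order $\varepsilon^{2+\alpha}$ in this example.

## References

Altschuler, J. M., Niles-Weed, J., and Stromme, A. J. (2022). Asymptotics for semidiscrete entropic optimal transport. *SIAM Journal on Mathematical Analysis*, 54(2). arXiv:2106.11862.

Cominetti, R. and San Martín, J. (1994). Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 67:169–187.

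Conforti, G. and Tamanini, L. (2021). A formula for the time derivative of the entropic cost and applications. *Journal of Functional Analysis*, 280(11):108964.

Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. *NIPS*, 2292–2300.

Delalande, A. (2022). Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, PMLR 151:1619–1642. arXiv:2110.12678, whose numbering we follow.

Genans, F., Godichon-Baggioni, A., Vialard, F.-X., and Wintenberger, O. (2025). Decreasing entropic regularization averaged gradient for semi-discrete optimal transport. arXiv:2510.27340.

Genevay, A., Chizat, L., Bach, F., Cuturi, M., and Peyré, G. (2019). Sample complexity of Sinkhorn divergences. *AISTATS*, PMLR 89:1574–1583.

Genevay, A., Cuturi, M., Peyré, G., and Bach, F. (2016). Stochastic optimization for large-scale optimal transport. *NIPS*, 3440–3448.

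Kitagawa, J., Mérigot, Q., and Thibert, B. (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, 21(9). arXiv:1603.05579.

Léonard, C. (2012). From the Schrödinger problem to the Monge–Kantorovich problem. *Journal of Functional Analysis*, 262.

Mikami, T. (2004). Monge's problem with a quadratic cost by the zero-noise limit of h-path processes. *Probability Theory and Related Fields*, 129(2):245–260.

Nenna, L., Omarov, D., and Pass, B. (2025). Characterizing and computing solutions to regularized semi-discrete optimal transport via an ordinary differential equation. arXiv:2504.03030.

Sadhu, R., Goldfeld, Z., and Kato, K. (2024). Approximation rates of entropic maps in semidiscrete optimal transport. arXiv:2411.07947.

Weed, J. (2018). An explicit analysis of the entropic penalty in linear programming. *COLT*, PMLR 75:1841–1855.

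## Appendix: Consequences of the Main Theorem

Nothing in this appendix is used in the proof of Theorem 2.1.

### A.1 Proof of Corollary 2.2

For $\varepsilon'>0$, integrate Theorem 2.1 over $[\varepsilon',\varepsilon]$. The resulting bound shows that $\psi^{\varepsilon'}$ has a limit as $\varepsilon'\to0$. Since $0\le\mathcal K^{\varepsilon'}-\mathcal K^0\le\varepsilon'\log N$, this limit solves $(\mathrm D_0)$ and so equals $\psi^0$. This gives the case $\varepsilon'=0$.

Almost every $x$ belongs to exactly one cell $L_k$. For $j\ne k$, the bound $\|\psi^\varepsilon-\psi^0\|_\infty\lesssim\varepsilon$ yields

$$
p_j^\varepsilon(x)\le\frac{p_j^\varepsilon(x)}{p_k^\varepsilon(x)}\le\exp\Big(\frac{-c_x+2\|\psi^\varepsilon-\psi^0\|_\infty}\varepsilon\Big)\lesssim e^{-c_x/\varepsilon}.
$$

Summing over $j\ne k$ bounds $1-p_k^\varepsilon(x)$. ∎

### A.2 Proof of Theorem 2.3

We follow the scheme of Altschuler et al. (2022) and Delalande (2022): freeze the potential, reduce to two cells, and slice. Estimates close to those in Steps 2 and 3 appear in Sadhu et al. (2024, Lemmas 1 and 2).

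The costs are bounded, so it suffices to treat $\mathrm W_{2,2\varepsilon}$ with $\varepsilon\le1$. From now on $f_i(x)=\langle x|y_i\rangle-\psi_i^0$. We have $\|x-y_j\|^2=\|x\|^2+(\|y_j\|^2-2\psi_j^0)-2f_j(x)$, and the two optimal couplings have the same marginals. Hence

$$
\mathrm W_{2,2\varepsilon}^2-\mathrm W_2^2=2\sum_i\sum_{j\ne i}\int_{L_i}(f_i-f_j)\,p_j^\varepsilon\,\mathrm d\rho.\tag{6}
$$

Fix $i\ne j$. Write $\Delta_k=f_i-f_k$, which is nonnegative on $L_i$, and $e_k=e^{-\Delta_k/\varepsilon}$. Each unordered pair occurs twice in (6), so it is enough to prove

$$
\int_{L_i}\Delta_j\,p_j^\varepsilon\,\mathrm d\rho=\varepsilon^2\frac{\pi^2}{12}\frac{w_{ij}}{\|y_i-y_j\|}+O(\varepsilon^{2+\alpha}).\tag{7}
$$

*Step 1: freezing the potential.* Let $\bar p_j=e_j/(1+\sum_{k\ne i}e_k)$. Corollary 2.2 gives $|\log(p_j^\varepsilon/\bar p_j)|\le2\|\psi^\varepsilon-\psi^0\|_\infty/\varepsilon\lesssim\varepsilon^\alpha$. The integrand in (7) is nonnegative, so it suffices to prove (7) with $\bar p_j$ in place of $p_j^\varepsilon$.

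*Step 2: reduction to two cells.* We have

$$
0\le\frac{e_j}{1+e_j}-\bar p_j\le\sum_{k\ne i,j}e_je_k .
$$

We claim that $\int_{L_i}\Delta_je_je_k\,\mathrm d\rho\lesssim\varepsilon^3$ for each $k\ne i,j$. If $y_i,y_j,y_k$ are not aligned, the law of $(\Delta_j,\Delta_k)$ under $\rho$ has a bounded density. The claim then follows from $\int_0^\infty\!\int_0^\infty se^{-(s+t)/\varepsilon}\,\mathrm ds\,\mathrm dt=\varepsilon^3$.

If the three points are aligned, then $f_i,f_j,f_k$ cannot all agree at any point. Otherwise the function attached to the middle point would be a strict convex combination of the other two, and its cell would lie in a hyperplane and have no mass. So $\Delta_j+\Delta_k$ has a positive minimum on the compact set $L_i$, and the integral is exponentially small.

*Step 3: slicing.* Let $H_t=L_i\cap\{\Delta_j=t\}$ and $h(t)=\int_{H_t}\rho\,\mathrm d\mathcal H^{d-1}$, so that $h(0)=w_{ij}$. By Fubini's theorem,

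$$
\int_{L_i}\frac{\Delta_je_j}{1+e_j}\,\mathrm d\rho=\frac{\varepsilon^2}{\|y_i-y_j\|}\int_0^\infty\frac{t\,h(\varepsilon t)}{1+e^t}\,\mathrm dt .
$$

Since $\int_0^\infty t/(1+e^t)\,\mathrm dt=\pi^2/12$, it remains to show that $|h(t)-h(0)|\lesssim t^\alpha$ for $t>0$. As $h$ is bounded, we may take $t$ small.

A contracting homothety with center in $\mathcal X$ and ratio $1-O(t)$ maps $\mathcal X$ into itself, moves its points by $O(t)$, and multiplies areas by $1-O(t)$. It therefore changes the $\rho$-weighted area of a slice by $O(t^\alpha)$. Since $L_i$ and $L_j$ have positive mass, we can fix $z\in L_i$ and $z'\in L_j$ with $\Delta_j(z)>0>\Delta_j(z')$.

The homothety with center $z$ and ratio $1-t/\Delta_j(z)$ maps $H_0$ into $H_t$, by convexity of $L_i$. Hence $h(t)\ge h(0)-O(t^\alpha)$.

The homothety with center $z'$ and ratio $|\Delta_j(z')|/(t+|\Delta_j(z')|)$ maps $H_t$ into

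$$
H_0\cup\bigcup_{k\ne i,j}\{x\in\mathcal X:\ \Delta_j(x)=0,\ -Ct\le\Delta_k(x)<0\},
$$

for a constant $C$ independent of $t$. If $\Delta_k$ is nonconstant on the hyperplane $\{\Delta_j=0\}$, the $k$-th set lies in a slab of that hyperplane and has area $O(t)$. If $\Delta_k$ is constant there, the set is empty for small $t$. Hence $h(t)\le h(0)+O(t^\alpha)$. This proves (7), and with it the theorem. ∎
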